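# Contexts Can Be Expensive: The Exact Price of Stochastic Contexts Beyond Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanna, Yang and Fragouli showed that linear bandits with i.i.d. random action sets are essentially no harder than linear bandits with a fixed action set. We determine how much of this survives for an arbitrary class of reward functions. Suppose a class admits regret $\kappa T^{1-1/q}$ on every fixed finite action set and at every horizon, where $q\ge2$. We prove that its minimax regret with i.i.d. action sets can be as large as
$$\min\Big\{T,\ \kappa^{\frac{q+3}{q+1}}\,T^{1-\frac{2}{q(q+1)}}\Big\},$$
and no larger, up to logarithmic factors. Thus $\sqrt T$ can become $T^{2/3}$, and $T^{2/3}$ can become $T^{5/6}$. The lower bound holds for all algorithms, even if the context distribution is known. The upper bound holds for unknown distributions and does not depend on the size of the class or of the action sets.

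## 1 Introduction

| Reward class | Every fixed action set | I.i.d. action sets |
|---|---|---|
| Linear in $\mathbb R^d$ [1] | $\tilde O(d\sqrt T)$ | $\tilde O(d\sqrt T)$ |
| Worst case (this paper) | $\kappa\sqrt T$ | $\tilde\Theta(\min\{T,\kappa^{5/3}T^{2/3}\})$ |
| Worst case (this paper) | $O(T^{2/3})$ | $\tilde\Theta(T^{5/6})$ |
| Worst case (this paper) | $O(T^{1-1/q})$ | $\tilde\Theta(T^{1-2/(q(q+1))})$ |

*Table 1: What a guarantee for fixed action sets implies for stochastic contexts.*

A structured bandit learner knows that the mean rewards come from a given class of functions. Without contexts, it chooses from the same action set in every round. With stochastic contexts, each round brings a fresh random action set, and an action seen once may never return.

For linear rewards, Hanna, Yang and Fragouli [1] showed that this change costs almost nothing. Their reduction averages the random action sets into one fixed set. It allows arbitrary constraints on the parameter, and it has been extended to adversarial losses [2] and Markovian contexts [3]. The conclusion can be stated without mentioning linearity: *a class that is easy on every fixed action set is also easy with stochastic contexts.* We find the strongest form in which this statement holds for general classes.

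### 1.1 Our Results

#### The Price of Contexts

**Theorem (Informal Statement of Theorem 1).** For every $q\ge2$, there are classes for which $O(\epsilon^{-q})$ rounds give average regret $\epsilon$ on any fixed action set, while stochastic contexts require $\tilde\Omega(\epsilon^{-q(q+1)/2})$ rounds.

**Theorem (Informal Statement of Theorem 2).** For every class with this fixed-set guarantee, $\tilde O(\epsilon^{-q(q+1)/2})$ rounds suffice with stochastic contexts.

#### Implications and Related Work

**• Lower Bounds.**

**Our Contribution [Theorem 1, Corollary 1].** We separate stochastic contexts from the hardest fixed action set, including sets that pool actions from many contexts. The exponent of the sample complexity grows quadratically.

**Related Work.** Standard contextual lower bounds place independent problems at many contexts [4, 5]. In these constructions, pooling the actions already creates a hard fixed set. Our Example 1 adds a simple tilt to avoid this, which gives the exponent $q+1$. The exponent $q(q+1)/2$ needs a different construction. Hanneke and Wang [9] characterize learnability on a single action set, and give an example in which informative arms point to a hidden good arm. Our pointers must survive the deletion of arbitrary arms and also be invisible to a contextual learner.

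**• Upper Bounds.**

**Our Contribution [Theorem 2].** The fixed-set guarantee alone implies a matching upper bound.

**Related Work.** The closest general results bound contextual regret by a regression error and a measure of exploration at each context. The measure is the number of actions in [5, 7], the decision-estimation coefficient in [6], and a coverage coefficient in [8]. These results take the regression rate as a separate input. We derive it from the fixed-set guarantee. To our knowledge, the worst-case relation between the two minimax regrets was not previously known.

### 1.2 Technical Overview

The exponent comes from applying the fixed-set guarantee twice. An algorithm that uses $\epsilon^{-q}$ pulls can react to reward differences as small as $\delta=\epsilon^{q/2}$. At this finer scale, the guarantee permits about $\delta^{2-q}$ independent unknown values at each of $1/\delta$ reward levels. Only the top levels matter in a fixed set, whereas random contexts make all levels matter. Estimating all these values to accuracy $\delta$ takes
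$$\delta^{2-q}\cdot\delta^{-1}\cdot\delta^{-2}=\epsilon^{-q(q+1)/2}$$
rounds.

The lower bound forces this much estimation. A secret index marks the best arm in every context. Every other arm encodes, at scale $\delta$, whether its index lies above or below the secret. Binary search therefore works in any fixed set. Each context scrambles these bits with its own mask. An accurate estimate of one mean reveals its bit, but all low-order joint moments are independent of the secret. The construction combines moment matching, as in [12], with polynomial constructions of limited independence [13].

For the upper bound, we first show that the fixed-set guarantee bounds a version of the star number [10, 11]. This gives small covers, and standard aggregation over empirical covers [14] gives a regression rate. We then simulate the fixed-set algorithm at each context using estimated rewards. Fitting one predictor per step, as in forward training [15], accumulates too much error. We therefore refit the simulation on blocks of doubling length.

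### 1.3 Paper Organization

Section 2 defines the model. Section 3 gives the constructions and the two theorems, and Section 4 derives consequences. The appendices contain the complete proofs.

## 2 Notation and Models

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant and $C_q$ a constant depending only on $q$; both may change between lines. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides such constants and logarithmic factors.

**Contextual Bandits.** Let $Z$ be a countable set of arms and $\mathcal F\subseteq[0,1]^Z$ a known class. An unknown $f\in\mathcal F$ is fixed. In round $t$, the learner sees a nonempty finite set $A_t\subseteq Z$, drawn independently from a distribution $\mathcal D$. It plays $a_t\in A_t$ and observes $r_t=f(a_t)+\eta_t$, where the $\eta_t$ are independent standard Gaussians. With $f^*(A)=\max_{a\in A}f(a)$, its regret is
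$$R_T=\sum_{t=1}^T\big(f^*(A_t)-f(a_t)\big).$$
We impose no bound on $|A_t|$ and no computational restriction.

**Easy Classes.** Let $\kappa\ge1$ and $q\ge2$ be real. We call $\mathcal F$ *$(\kappa,q)$-easy* if the following holds. For every nonempty finite $A\subseteq Z$ and every $n\ge1$, some algorithm $\Lambda_{A,n}$ for the fixed set $A$ satisfies
$$\mathbb E R_n\le\kappa n^{1-1/q}\qquad\text{for all }f\in\mathcal F.$$

For $T\ge2$, put
$$\delta=(\kappa^q/T)^{1/(q+1)},\qquad \rho=\kappa\delta^{2/q},\qquad \Psi=T\min\{1,\rho\}.$$
The quantity $\Psi$ is the rate displayed in the abstract.

## 3 The Price of Stochastic Contexts

### 3.1 Lower Bound for Known Context Distribution

Both constructions arrange the arms in $M$ rows, and a context is a uniformly random row. For a parameter $w\le1/4$, set
$$M=\lceil4w^2T\rceil,\qquad \lambda_c=\frac14+\frac{c}{4M}\quad(c\in[M]).$$
We call $\lambda_c$ the *level* of row $c$.

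*Example 1.* Row $c$ has two arms, with means $\lambda_c$ and $\lambda_c+wu_c$. The signs $u\in\{-1,1\}^M$ are unknown. With $w=\delta/4$, this class is $(C\kappa,q)$-easy and forces regret of order $\delta T$, provided $\delta\le1$. That is optimal for $q=2$ and constant $\kappa$. The next class raises $\delta T$ to nearly $\rho T$.

**The masked class.** Let $2w\le\epsilon\le1/2$. Choose a prime $p$ between $\log_2(24T)$ and $2\log_2(24T)$. Let $K=p^k$ be the smallest power of $p$ with $K\ge4T$. Identify $[K]$ with the field $\mathbb F_K$, keeping the usual order on $[K]$.

A *mask* is a map $u:[K]\to\mathbb F_p$ of the form $u(i)=\operatorname{Tr}(h(i))$. Here $h$ is a polynomial over $\mathbb F_K$ of degree less than $p$, and $\operatorname{Tr}$ is the field trace. For $y\in\mathbb F_p$ and $b\in\{0,1\}$, define
$$\psi(y,b)=\cos\frac{(8y+2b+1)\pi}{4p}.$$
The arms are $Z=[M]\times[K]$. The class has one function for each secret $\sigma\in[K]$ and each choice of masks $u_1,\dots,u_M$:
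$$f(c,i)=\begin{cases}\lambda_c+\epsilon,& i=\sigma,\\ \lambda_c+w\,\psi\big(u_c(i),\mathbf 1\{i>\sigma\}\big),& i\ne\sigma.\end{cases}\tag{1}$$
All these values lie in $[0,1]$.

**Theorem 1.** There is an absolute constant $C_0$ such that the following holds for all $q\ge2$, $\kappa\ge1$ and $T\ge2$. There exist a finite $(C_0\kappa,q)$-easy class $\mathcal F$ and a distribution $\mathcal D$ on sets of size $O(T\log T)$ for which every learner, even one that knows $\mathcal D$, has
$$\max_{f\in\mathcal F}\mathbb E R_T\ge\frac{\Psi}{32\log^8(2T)}.$$

*Proof Outline.* On a fixed set, repeated pulls decode single arms. Binary search locates $\sigma$, and linear algebra determines the remaining competitive means. With random contexts, each row is visited about $w^{-2}$ times. Moment matching shows that these visits reveal almost nothing about the bits. With probability at least $1/2$, the learner then never plays index $\sigma$. See Appendix A. $\square$

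### 3.2 Upper Bound for Unknown Context Distribution

**Theorem 2.** For every $(\kappa,q)$-easy class and every $T\ge2$, there is a learner such that, for all $\mathcal D$ and all $f\in\mathcal F$,
$$\mathbb E R_T\le C_q\Psi\log^7(2T).$$

*Proof Outline.* Easiness implies that mean squared error $u$ is attainable from $\tilde O(\kappa^qu^{-(q+1)/2})$ samples. This lets us simulate $\Lambda_{A,n}$ on most contexts for $n$ up to about $\delta^{-2}$. We pause the simulated algorithm whenever it collects low rewards, which limits the regret incurred in training. See Appendix B. $\square$

Applying Theorem 1 with $\kappa/C_0$ shows that, for $\kappa\ge C_0$, the worst minimax regret among $(\kappa,q)$-easy classes is $\tilde\Theta(\Psi)$.

## 4 Implications

### 4.1 One Class for All Horizons

**Corollary 1.** For every $q\ge2$, there is a single $(2C_0,q)$-easy class whose minimax regret with stochastic contexts is $\tilde\Theta(T^{1-2/(q(q+1))})$ for all $T\ge2$.

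*Proof.* Take the class of Theorem 1 with $\kappa=1$ and horizon $2^j$. Map its range affinely onto $[1/(j+1),1/j]$, an interval of length $B=1/(j(j+1))$. Form the product of these classes on the disjoint union of their arm sets.

In any finite set, an optimal arm lies in the highest occupied interval, so we use only that component. Averaging $m=B^{-2}$ pulls and rescaling simulates one pull of the original class. For $n\ge m$, the regret is at most $BmC_0\lceil n/m\rceil^{1-1/q}\le2C_0n^{1-1/q}$. For $n<m$, it is at most $Bn\le\sqrt n$.

For $2^j\le T<2^{j+1}$, use the contexts of component $j$. A learner for the rescaled class gives a learner for the original class, by rescaling rewards and adding Gaussian noise. The lower bound therefore loses only a factor $B$. Theorem 2 gives the upper bound. $\square$

### 4.2 The Linear Reduction Needs Actions That Do Not Exist

Identify arms with standard basis vectors and functions with parameters in $[0,1]^Z$. Our hard instances then become linear bandits with a structured parameter set. They have bounded mean rewards, although their parameters do not have unit Euclidean norm. The reduction of [1] builds the set
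$$\mathcal X=\Big\{\mathbb E_{A\sim\mathcal D}\big[\arg\max_{a\in A}\langle a,\theta\rangle\big]:\theta\in\mathcal F\Big\},$$
with ties broken by a fixed rule. Its elements are averages of real actions.

**Corollary 2.** For the instances of Theorem 1, every set of real actions has minimax regret at most $C_0\kappa T^{1-1/q}$. The set $\mathcal X$, with $2$-sub-Gaussian noise, has minimax regret $\tilde\Omega(\Psi)$.

*Proof.* As in [1], implement the element indexed by $\theta$ by playing greedily for $\theta$. The reward has the required conditional mean. Its noise is a standard Gaussian plus an independent centered variable of range at most one. The best value in $\mathcal X$ is $\mathbb E f^*(A)$, so the two expected regrets coincide. Apply Theorem 1. $\square$

## 5 Conclusions

For general reward classes, stochastic contexts change the sample complexity exponent from $q$ to exactly $q(q+1)/2$ in the worst case. We have not optimized the logarithmic factors or addressed computation. The optimal rate under a prescribed bound on the size of the action sets remains open.

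# Appendices

## A Proof of Theorem 1

If $\rho>1$, decrease $\kappa$ until $\rho=1$. This keeps $\kappa\ge1$, preserves $\Psi$ and strengthens the claim. We may thus assume $T^{-1/3}\le\delta\le\rho\le1$. Put $L=\log(2T)$.

### A.1 The Case $\rho<2L^4\delta$

Use Example 1 with $w=\delta/4$.

*Fixed sets.* Keep the arms whose level is within $2w$ of the highest level present. They include an optimal arm and have gaps at most $4w$. Their number satisfies $m\le2(8wM+1)\le64w^3T+6$, so $w^{q-2}m\le7\kappa^q$.

On $m$ arms with means in $[0,1]$, MOSS has expected regret at most $C\sqrt{mn}$ [16, Theorem 9.1]. On the kept arms its regret is therefore at most
$$C\min\{wn,\sqrt{mn}\}\le C(w^{q-2}m)^{1/q}n^{1-1/q}\le C\kappa n^{1-1/q}.$$

*Random contexts.* Draw the signs uniformly. Flipping $u_c$ changes the law of the history by KL divergence at most $2w^2T/M\le1/2$, hence by total variation at most $1/2$. The current row is independent of the history. Each round therefore selects the worse arm with probability at least $1/4$. The expected regret is at least $wT/4\ge\rho T/(32L^4)$, as required.

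### A.2 The Case $\rho\ge2L^4\delta$

Use the masked class with
$$w=\delta/L^4,\qquad\epsilon=\rho/L^8.$$
Then $2w\le\epsilon\le1/2$ and $M\le T$. The quantities $p$, $\log K$ and $\log(1/w)$ are all $O(L)$.

**Lemma 1.**

1. The $2p$ numbers $\psi(y,b)$ differ pairwise by at least $1/(2p^2)$.
2. The masks form a vector space over $\mathbb F_p$ of dimension at most $pk$.
3. Let $u$ be a uniform mask and $b:[K]\to\{0,1\}$. The expectation of any polynomial of degree less than $p$ in the variables $\psi(u(i),b(i))$ does not depend on $b$.

*Proof.* For distinct pairs $(y,b)$ and $(y',b')$, the half-sum and half-difference of the angles are
$$\frac{\pi}{4p}\big(4(y+y')+b+b'+1\big),\qquad\frac{\pi}{4p}\big(4(y-y')+b-b'\big).$$
Neither is a multiple of $\pi$. The cosines thus differ by at least $2\sin^2(\pi/(4p))\ge1/(2p^2)$.

The masks are an $\mathbb F_p$-linear image of the $pk$-dimensional space of polynomials. This proves part 2.

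By interpolation, any $p$ distinct coordinates of a uniform mask are independent and uniform. It remains to check that $\mathbb E_y\psi(y,b)^j$ is independent of $b$ for $j<p$. Expand $\cos^j\alpha$ into frequencies of absolute value at most $j$. Averaging over $y$ removes every nonzero frequency, and the constant term does not involve $b$. $\square$

**Lemma 2.** The masked class is $(C\kappa,q)$-easy.

*Proof.* Fix $A$ and $n$. To *read* an arm $(c,i)$, pull it $\lceil64p^4w^{-2}\log(2n)\rceil$ times and round the average to the nearest value allowed by (1). These values are $w/(2p^2)$ apart, so a reading is wrong with probability at most $1/(2n^2)$. Wrong readings contribute at most $1$ to the expected regret.

A correct reading reveals whether $i<\sigma$, $i=\sigma$ or $i>\sigma$. If $i\ne\sigma$, it also reveals $u_c(i)$. Run the following steps until the horizon ends.

*Step 1.* Keep the arms whose level is within $2\epsilon$ of the highest level in $A$. They include an optimal arm and have gaps at most $4\epsilon$. Run binary search on their indices. After at most $\log_2K+1$ readings, we know how each kept index compares with $\sigma$.

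*Step 2.* For each kept arm we now know $\lambda_c+\epsilon\mathbf 1\{i=\sigma\}$, which is within $w$ of its mean. Keep only the arms for which this quantity is within $2w$ of its maximum. They include an optimal arm and have gaps at most $4w$.

The kept arms with $i\ne\sigma$ lie in at most $8wM+1$ rows. In each such row, choose at most $pk$ of them whose functionals $u\mapsto u(i)$ span those of the others, and read them. This determines every kept mean. Play an optimal arm thereafter.

The expected regret is at most
$$1+4\epsilon\min\{n,X_1\log(2n)\}+4w\min\{n,X_2\log(2n)\},$$
where $X_1=CL^5w^{-2}$ and $X_2=CL^6(wT+w^{-2})$.

For $X\ge2$ and $n_0=X\log(2X)$, we have
$$\min\{n,X\log(2n)\}\le2n_0^{1/q}n^{1-1/q}.$$
This is immediate for $n\le n_0$. For $n=tn_0$ with $t>1$, use $X\log(2n)\le n_0(2+\log t)\le2n_0\sqrt t$.

Since $\log(2X_j)=O(L)$ and $w\le\epsilon$, the regret is at most
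$$1+CL^4\big(\epsilon w^{-2/q}+(w^{q+1}T)^{1/q}\big)n^{1-1/q}.$$
Both terms in parentheses are at most $\kappa/L^4$. $\square$

**Lemma 3.** With uniformly random rows as contexts, every learner has expected regret at least $\epsilon T/4$ on some function in the masked class.

*Proof.* Draw the masks independently and uniformly. Consider three laws of the interaction:

- $\mathbb P_\sigma$ uses the means (1).
- $\mathbb Q_\sigma$ uses the second line of (1) for all indices, including $\sigma$.
- $\mathbb Q$ uses the means $\lambda_c+w\psi(u_c(i),0)$.

We first show that
$$\operatorname{TV}(\mathbb Q_\sigma,\mathbb Q)\le1/4.\tag{2}$$

Pass from one law to the other by changing the bits of one row at a time. When changing row $c$, condition on the contexts, the learner's randomness, and the masks and noise of all other rows. Let $N$ be the number of visits to row $c$. The interaction is now a function of the $N$ rewards from that row. Write them as $\lambda_c+x_1,\dots,\lambda_c+x_N$. The index $i_t$ played on visit $t$ is a function of $x_1,\dots,x_{t-1}$.

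For a mask $u$ and bit pattern $b$, set $\mu_t=w\psi(u(i_t),b(i_t))$ and
$$G_{u,b}(z)=\exp\Big(\sum_{t=1}^N\big(z\mu_tx_t-z^2\mu_t^2/2\big)\Big),\qquad z\in\mathbb C.$$
The density of $x$ relative to the standard Gaussian measure is $\mathbb E_uG_{u,b}(1)$.

For fixed $x$, the indices $i_t$ are fixed, and the coefficient of $z^j$ is a polynomial of degree $j$ in the $\mu_t$. By Lemma 1, its average over $u$ is independent of $b$ when $j<p$.

For real $z$, the function $G_{u,b}(z)$ is the density of a Gaussian sequence with adapted means $z\mu_t$, so it integrates to one. For $|z|=2$,
$$|G_{u,b}(z)|=G_{u,b}(\operatorname{Re}z)\exp\Big(\tfrac12(\operatorname{Im}z)^2\sum_t\mu_t^2\Big)\le G_{u,b}(\operatorname{Re}z)\,e^{2Nw^2}.$$
By Cauchy's formula, the coefficient of $z^j$ has Gaussian $L^1$ norm at most $2^{-j}e^{2Nw^2}$. Summing over $j\ge p$ shows that changing row $c$ costs total variation at most $2^{1-p}e^{2Nw^2}$.

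Since $N\sim\operatorname{Bin}(T,1/M)$,
$$\mathbb Ee^{2Nw^2}\le\exp\big((e^{2w^2}-1)T/M\big)\le\exp(4w^2T/M)\le e.$$
The total over all rows is at most $2eM2^{-p}\le1/4$. This proves (2).

Let $E_\sigma$ be the event that index $\sigma$ is never played. The law $\mathbb Q$ does not involve $\sigma$, so some $\sigma$ has $\mathbb Q(E_\sigma)\ge1-T/K\ge3/4$. The laws $\mathbb P_\sigma$ and $\mathbb Q_\sigma$ agree until that index is played. Hence $\mathbb P_\sigma(E_\sigma)=\mathbb Q_\sigma(E_\sigma)\ge1/2$. On this event the regret is at least $(\epsilon-w)T\ge\epsilon T/2$. Some choice of masks attains the average. $\square$

Lemmas 2 and 3 complete the proof of Theorem 1. $\blacksquare$

## B Proof of Theorem 2

Throughout, $\mathcal F$ is $(\kappa,q)$-easy. The theorem is trivial if $\rho\ge1$, so assume $\rho<1$. Then $\delta<1$ and $\kappa^q<T$.

### B.1 Easy Classes Can Be Estimated

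Fix $\gamma\in(0,1]$ and put $\xi=\frac12(\gamma/(16\kappa))^{q/2}\le\gamma/32$. A *star* of size $k$ consists of distinct arms $z_1,\dots,z_k$ and functions $f_0,\dots,f_k\in\mathcal F$ such that, for $i\in[k]$,
$$f_i(z_i)>f_0(z_i)+\gamma,\qquad|f_i(z_j)-f_0(z_j)|\le\xi\quad(j\ne i).$$

**Lemma 4.** Every star has size at most $s=\lceil160(16\kappa)^q\gamma^{1-q}\rceil$.

*Proof.* Group the indices by the value $h\in\{\gamma,2\gamma,\dots\}$ for which $h<f_i(z_i)-f_0(z_i)\le2h$. Note that $h<1$. Split each group into at most $5/h$ parts, within each of which $f_0(z_i)$ varies by at most $h/4$.

Let $A$ be the arms of one part, and let $m=|A|$. Run $\Lambda_{A,n}$ with $n=\lceil(16\kappa/h)^q\rceil$. Its expected regret is at most $nh/16$. Under $f_i$, every arm of $A$ other than $z_i$ has gap at least $h/2$. So $z_i$ receives an expected fraction at least $7/8$ of the pulls.

Under $f_0$, some $z_i$ receives an expected fraction at most $1/m$. Suppose $m\ge8nh^2$, which implies $m\ge8$. Since $n\xi^2\le1/2$,
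$$\operatorname{KL}(\mathbb P_{f_0}\|\mathbb P_{f_i})\le\frac n2\Big(\xi^2+\frac{4h^2}m\Big)\le\frac12.$$
Pinsker's inequality gives $7/8-1/8\le1/2$, a contradiction. Thus $m<8nh^2\le16(16\kappa)^qh^{2-q}$. Summing over the parts and over $h$ proves the lemma. $\square$

**Lemma 5.** Let $S$ contain at most $m$ arms. There is $\mathcal G\subseteq\mathcal F$ that approximates every member of $\mathcal F$ to within $\gamma$ at every point of $S$, with
$$\log|\mathcal G|\le\mathcal H(m):=C_q\kappa^q\gamma^{1-q}\log^2(2\kappa m/\gamma).$$

*Proof.* Fix $f\in\mathcal F$. For $W\subseteq S$, let $U(W)$ consist of the $z\in S$ for which some $f'\in\mathcal F$ satisfies
$$f'(z)>f(z)+\gamma,\qquad\lfloor f'/\xi\rfloor=\lfloor f/\xi\rfloor\ \text{ on }W.$$

Suppose $U(W)$ is nonempty, and draw $z_1,\dots,z_{2s}$ independently and uniformly from it. The indices $i$ with $z_i\in U(\{z_j:j\ne i\})$ form a star with $f_0=f$; their arms are distinct because $\xi<\gamma$. By Lemma 4 and symmetry, the last index has this property with probability at most $1/2$. Adding fewer than $2s$ suitable points to $W$ therefore halves $|U(W)|$.

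Iterating gives a set $W$ with $U(W)=\emptyset$ and $|W|\le2s\log_2(2m)$. Label $f$ by $W$ and the values of $\lfloor f/\xi\rfloor$ on $W$. If $f$ and $f'$ have the same label, then $f'\le f+\gamma$ and $f\le f'+\gamma$ on $S$. There are at most $(3m/\xi)^{2s\log_2(2m)}$ labels. Keep one function per label. $\square$

**Lemma 6.** Let $u\in(0,1]$. From
$$N(u)\le C_q\kappa^qu^{-(q+1)/2}\log^2(2\kappa/u)$$
arms drawn independently from any distribution $\mu$, together with their rewards, one can construct $\hat f:Z\to[0,1]$ with $\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le u$.

*Proof.* Take $2m$ samples and write $\mathcal H=\mathcal H(2m)$. Let $\mathcal G$ be the cover of Lemma 5 on the first $m$ arms. Choose $g_0\in\mathcal G$ within $\gamma$ of $f$ there. Let $B$ count the samples in the second half at which $|g_0-f|>3\gamma$.

Condition on the multiset of all $2m$ arms, and fix a $\gamma$-cover on it. Suppose $B\ge b$. Then some member of this cover differs from $f$ by more than $2\gamma$ on at least $b$ samples, and on none in the first half. For each member, this has probability at most $2^{-b}$. Hence $\mathbb P(B\ge b)\le e^{\mathcal H}2^{-b}$ and $\mathbb EB\le2\mathcal H+2$.

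Now index the second half by $t\in[m]$, and use the weights
$$P_t(g)\propto\exp\Big(-\tfrac14\sum_{j<t}(g(a_j)-r_j)^2\Big),\qquad g\in\mathcal G.$$
Put $d_{t,g}=g(a_t)-f(a_t)$. The excess squared loss of $g$ over $f$ is $X_{t,g}=d_{t,g}^2-2\eta_td_{t,g}$. Averaging over $\eta_t$ gives $\mathbb Ee^{-X_{t,g}/4}\le e^{-d_{t,g}^2/8}\le1-d_{t,g}^2/9$. By telescoping,
$$\sum_t\log\sum_gP_t(g)e^{-X_{t,g}/4}\ge-\log|\mathcal G|-\tfrac14\sum_tX_{t,g_0}.$$
Taking expectations and applying Jensen's inequality yields
$$\mathbb E\sum_{t,g}P_t(g)d_{t,g}^2\le9\mathcal H+\tfrac94\mathbb E\sum_td_{t,g_0}^2\le21\gamma^2m+C\mathcal H.$$
Return $\hat f=m^{-1}\sum_{t,g}P_t(g)g$. By convexity, its expected error is at most $21\gamma^2+C\mathcal H/m$. Take $\gamma=\sqrt u/7$ and $m$ of the stated order. $\square$

### B.2 Simulating an Adaptive Procedure

A *procedure* starts from a context $A$ and a random seed. At each step, depending on its history, it either queries an arm of $A$ or idles. Fix a procedure, a default policy and a tolerance $\zeta\in(0,1]$.

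A *simulator of length $\ell$* extends a given history by $\tau\le\ell$ steps. It answers a query $a_t$ with a draw from $\mathcal N(g_t,1)$, where $g_t\in[0,1]$. The means and the stopping decisions are deterministic functions of the input history and the answers generated so far. Its *error* is
$$\mathcal E=\sum_{t\le\tau}(g_t-f(a_t))^2.$$
Sums involving $a_t$ or $g_t$ always run over query steps. A *source* is a randomized map from a context to a history at that context. Running a source or a simulator uses no real pulls.

**Algorithm 1: Train$(\nu,\ell)$,** for a source $\nu$ and a power of two $\ell$.

1. **Draft.** If $\ell=1$, let $\mathcal S'$ take one step with mean zero. Otherwise compute $\mathcal S_1=\text{Train}(\nu,\ell/2)$. Let $\nu'$ be $\nu$ followed by $\mathcal S_1$, and compute $\mathcal S_2=\text{Train}(\nu',\ell/2)$. Let $\mathcal S'$ be $\mathcal S_1$ followed by $\mathcal S_2$.
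2. **Fit.** In each of $N(\zeta/(2\ell))$ real rounds, run $\nu$ and then $\mathcal S'$ on the current context. Choose uniformly one of the $\ell$ positions available to $\mathcal S'$. If it holds a query, play that arm; otherwise use the default policy. Obtain $\hat f$ from Lemma 6.
3. **Return** the simulator that uses the means $\hat f(a_t)$ and the stopping rule of $\mathcal S'$. If $\ell>1$, it also stops immediately after the first step with $W_t>2$. Here $W_t$ is the likelihood ratio of its first $t$ steps under the new means against the means of $\mathcal S'$.

Given all earlier data, the arms played in step 2 are i.i.d., so Lemma 6 applies. For each power of two $\ell'\le\ell$, the recursion performs $\ell/\ell'$ fits of length $\ell'$.

**Lemma 7.** On a history drawn from $\nu$ at a fresh context, the returned simulator satisfies
$$\mathbb E\mathcal E\le\zeta,\qquad\mathbb E[1-\tau/\ell]\le49\zeta\log_2^2\ell.$$
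The expectations include the training data.

*Proof.* Let $P$ be the joint law of the training data and a fresh run of the draft. Lemma 6 gives
$$\mathbb E_P\sum_{t\le\tau}(\hat f(a_t)-f(a_t))^2\le\zeta/2.\tag{3}$$
This settles $\ell=1$.

For $\ell>1$, apply induction to both recursive calls, conditioning on the data that precede each. With $D=1-\tau/\ell$, the draft satisfies
$$\mathbb E_P\mathcal E\le2\zeta,\qquad\sqrt{\mathbb E_PD}\le7\sqrt\zeta\,(\log_2\ell-1).$$
The returned simulator takes step $t$ only if $W_{t-1}\le2$. Changing measure term by term bounds its expected error by twice (3), which is $\zeta$.

Let $P'$ use the new means and only the draft's stopping rule. The squared Hellinger distance $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ satisfies
$$\mathsf h^2\le\operatorname{KL}(P\|P')=\tfrac12\mathbb E_P\sum_{t\le\tau}(g_t-\hat f(a_t))^2\le\tfrac52\zeta.$$
For any $X\in[0,1]$, the triangle inequality in $L^2$ gives $|\sqrt{\mathbb E_{P'}X}-\sqrt{\mathbb E_PX}|\le\mathsf h$.

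Let $B$ be the event that $W_t>2$ at some step. Stopping at the first such step gives $P'(B)\ge2P(B)$. Taking $X=\mathbf 1_B$ then gives $\sqrt{P'(B)}\le(2+\sqrt2)\mathsf h$.

The returned simulator is the $P'$ run, cut short only on $B$. Its unused fraction of steps is at most $D+\mathbf 1_B$, and
$$\sqrt{\mathbb E_{P'}[D+\mathbf 1_B]}\le\sqrt{\mathbb E_PD}+(3+\sqrt2)\mathsf h\le7\sqrt\zeta\log_2\ell.\qquad\square$$

### B.3 Pacing the Fixed-Set Algorithm

Fix $n$ and a baseline $v(A)\in[0,1]$. Put
$$\varepsilon=\kappa n^{-1/q}\ge n^{-1/2},\qquad\beta=\sqrt{2\log(16n^2)}.$$
Let $x_t=v(A)-y_t$ if step $t$ is a query with answer $y_t$, and let $x_t=0$ otherwise.

The *paced procedure* makes the next query of $\Lambda_{A,n}$, with two exceptions. It idles once all $n$ queries are complete. Before that, it idles whenever, for some $k\ge1$, the last $k$ steps have $\sum x_t>\varepsilon k+\beta\sqrt k$.

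**Lemma 8.**

1. Any simulator of length $\ell$ for this procedure with $\mathbb E\mathcal E\le2$ satisfies
$$\frac1\ell\,\mathbb E\sum_{t\le\tau}\big(v(A)-f(a_t)\big)\le\varepsilon+\frac{\beta+3}{\sqrt\ell}.$$
2. Suppose $v(A)\le f^*(A)$ and the answers have the true means. With probability at least $13/16$, the procedure completes within $9n$ steps and its queries have average gap at most $8\varepsilon$.

*Proof.* The simulator's last query was permitted by the pacing rule. Therefore
$$\sum_{t\le\tau}x_t\le\varepsilon\ell+\beta\sqrt\ell+\max_{t\le\tau}|x_t|.$$
Each $x_t$ has conditional second moment at most $2$, so the expected maximum is at most $\sqrt{2\ell}$. Moreover $\mathbb E\sum x_t=\mathbb E\sum(v(A)-g_t)$, and Cauchy–Schwarz gives $\mathbb E\sum|g_t-f(a_t)|\le\sqrt{2\ell}$. This proves part 1.

For part 2, note that idling does not affect the queries of $\Lambda_{A,n}$. By Markov's inequality, their total gap is at most $8n\varepsilon$ with probability at least $7/8$. By a union bound, with probability at least $15/16$, every interval of $j$ queries has total noise at least $-\beta\sqrt j$.

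On both events, every idle step before completion is immediately preceded by a window of some length $k$ with total gap greater than $\varepsilon k$. Among the first $9n$ steps, take the latest such idle step $t$ and its window $[t-k,t-1]$. Charge the idle steps in $[t-k+1,t]$ to that window. Repeat with the latest such idle step at or before $t-k$. The windows are disjoint, so fewer than $8n$ steps are charged. Hence all $n$ queries fit within $9n$ steps. $\square$

### B.4 The Learner and Its Regret

Put $J=\lceil\log_2\delta^{-2}\rceil=O(\log T)$ and $\varepsilon_i=\kappa2^{-i/q}$. Then $\varepsilon_J\le\rho$.

**Algorithm 2.** Start with $v_0\equiv0$ and any policy $\pi_0$. For $i=1,\dots,J$:

1. Set $n=2^i$, $H=32n$ and $\zeta_i=\varepsilon_J/\varepsilon_i$.
2. Train a simulator of length $H$ for the paced procedure, starting from the empty history with a fresh seed. Use baseline $v_{i-1}$, default policy $\pi_{i-1}$ and tolerance $\zeta_i$.
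3. Give a simulated run the *score* $\bar g-\varepsilon_i$ if it completes all $n$ queries, where $\bar g$ is the average of their means $g_t$. Otherwise give it score $-\infty$. Let $s_i(A)$ be the largest value that the score reaches or exceeds with probability at least $1/2$ at context $A$.
4. If $s_i(A)>v_{i-1}(A)$, set $v_i(A)=s_i(A)$. In that case, $\pi_i$ draws a run conditioned on score at least $s_i(A)$ and plays one of its queries uniformly. Otherwise keep the previous baseline and policy at $A$.

Afterwards, play $\pi_J$. Stop after $T$ real rounds, even if training is unfinished.

Let $V_i(A)$ be the mean reward of $\pi_i$ at $A$. For a completed run, let $\bar f$ be the average true mean of its queries.

**The baseline is nearly attained.** On the event used for conditioning in step 4,
$$s_i(A)-\bar f\le\bar g-\bar f-\varepsilon_i\le\frac{(\bar g-\bar f)^2}{4\varepsilon_i}\le\frac{\mathcal E}{4n\varepsilon_i}\le\frac{\varepsilon_i\mathcal E}4.$$
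This conditioning at most doubles the expectation of $\mathcal E$. By Lemma 7, stage $i$ adds at most $\varepsilon_i\zeta_i/2$ to the expected excess of the baseline over the policy's value. Hence
$$\mathbb E(v_i-V_i)_+\le i\varepsilon_J.\tag{4}$$

**The baseline is nearly optimal.** Given the training data, call $A$ *good* if both $\mathcal E$ and $1-\tau/H$ have conditional expectation at most $1/16$. By Lemma 7 and Markov's inequality, a fresh context fails to be good with probability $O(\zeta_iJ^2)$.

We claim that every good context has $v_i(A)\ge f^*(A)-10\varepsilon_i$. This is immediate if $v_{i-1}(A)>f^*(A)$, so assume otherwise.

Compare the simulated run with a run that uses the true means and the same stopping rule. Their KL divergence is at most $1/32$, so their total variation distance is at most $1/8$. Consider the event that $\tau\ge H/2$ but the run does not complete with $\bar f\ge f^*(A)-8\varepsilon_i$. By Lemma 8, its probability in the simulation is at most $3/16+1/8=5/16$.

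Also, $\mathbb P(\tau<H/2)\le1/8$ and $\mathbb P(\mathcal E>1)\le1/16$. With probability at least $1/2$, none of these three events occurs. Then $|\bar g-\bar f|\le n^{-1/2}\le\varepsilon_i$, and the score is at least $f^*(A)-10\varepsilon_i$. This proves the claim.

The baselines increase with $i$, and $\varepsilon_0\ge1$. Consequently,
$$(f^*-v_i)_+\le10\varepsilon_i+\sum_{j=1}^i10\varepsilon_{j-1}\mathbf 1\{f^*-v_j>10\varepsilon_j\}.$$
To see this, consider the smallest $j$ with $f^*-v_i>10\varepsilon_j$. Taking expectations and using $\varepsilon_{j-1}\zeta_j\le2\varepsilon_J$ and (4), we obtain
$$B_i:=\mathbb E(f^*-v_i)_++\mathbb E(v_i-V_i)_+\le CJ^3\varepsilon_i.\tag{5}$$
In particular, the rounds that use $\pi_J$ contribute at most $CJ^3\rho T$.

**Training has low regret.** Consider a fit of length $\ell$ in stage $i$. Its draft has expected error at most $2$. Split the regret of a round as $(f^*-v_{i-1})+(v_{i-1}-f(a))$. By Lemma 8 and (5), its expectation is at most
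$$B_{i-1}+\varepsilon_i+\frac{\beta+3}{\sqrt\ell}\le CJ^3(\varepsilon_i+\ell^{-1/2}).\tag{6}$$

Since $n=2^J\zeta_i^q$, we have $2H/\zeta_i\le128\delta^{-2}\zeta_i$. Using $\kappa^q\delta^{-(q+1)}=T$, the number of rounds in all fits of this length is
$$\frac H\ell N\Big(\frac{\zeta_i}{2\ell}\Big)\le C_q\kappa^q\Big(\frac{2H}{\zeta_i}\Big)^{\frac{q+1}2}\Big(\frac\ell H\Big)^{\frac{q-1}2}\log^2(2T)\le C_qT\zeta_i\sqrt{\frac\ell H}\,\log^2(2T).\tag{7}$$

Finally,
$$\sqrt{\ell/H}\,(\varepsilon_i+\ell^{-1/2})\le\varepsilon_i+H^{-1/2}\le2\varepsilon_i,\qquad\zeta_i\varepsilon_i\le\rho.$$
The product of (6) and (7) is therefore at most $C_q\rho T\log^5(2T)$. There are $O(J^2)$ pairs $(i,\ell)$. Stopping at round $T$ only removes nonnegative terms, so
$$\mathbb ER_T\le C_q\rho T\log^7(2T).\qquad\blacksquare$$
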